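\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\MMD}{MMD}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}_k}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A Short Proof of Asymptotic Normality \\ for Minimum MMD Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model which can be simulated can be fitted without its likelihood, by minimising the maximum mean discrepancy (MMD) to the data. Briol, Barp, Duncan and Girolami gave central limit theorems for two such estimators, one using the model distribution and one using a U-statistic built from simulations. We give a short proof of both. For a translation invariant kernel, each estimator solves a least squares problem in the reproducing kernel Hilbert space, so its error satisfies an exact linear equation. The law of large numbers and the classical central limit theorem then give the result. No Hessian, H\'ajek projection or theory of U-processes is needed. The proof uses one derivative of the generator in place of three, and allows the two sample sizes to grow at unrelated rates.
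\end{abstract}

\section{Introduction}

Let $\mathcal{X}\subset\RR^d$ and $\Theta\subset\RR^p$ be open, and let $y_1,\dots,y_m$ be independent and identically distributed (IID) observations from a distribution $\QQ$ on $\mathcal{X}$. A generative model is specified by a probability space $(\mathcal{U},\mathcal{F},\UU)$ and measurable maps $G_\theta:\mathcal{U}\to\mathcal{X}$, $\theta\in\Theta$. The model distribution $\PP_\theta$ is the law of $G_\theta(u)$ for $u\sim\UU$. \citet{Briol2019} estimate $\theta$ by minimising the maximum mean discrepancy (MMD) between model and data. Their main asymptotic result, Theorem 2 of that paper, concerns the \emph{M-closed} setting $\QQ=\PP_{\theta^*}$. It states that the estimator is asymptotically normal, whether $\PP_\theta$ is used exactly or is replaced by $n$ simulations.

Previous work approaches this result through the second derivative of the loss. \citet{Briol2019} expand the gradient around $\theta^*$. They treat the leading term by H\'ajek projections of a one-sample and a two-sample U-statistic, and the Hessian by covering numbers and two uniform laws for U-processes \citep{Nolan1987,Neumeyer2004}. \citet[Theorem 12]{Oates2022} gives a self-contained treatment of the estimator without simulation, using second derivatives and the central limit theorem for V-statistics. \citet{Alquier2026} cover time series and a simulated V-statistic loss, again under second-order conditions. The last two works also allow misspecified models, which we do not consider.

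In this paper we expand the mean embedding, to first order, in place of the gradient. This idea is not ours. It is the standard argument for the generalised method of moments (\citealp{Hansen1982}; \citealp[Section 3.3]{Newey1994}), which \citet{Carrasco2000} extended to a continuum of moments. Closely related theories cover minimum distance estimation in Hilbert spaces \citep{Millar1984} and simulated moments \citep{Pakes1989}. The analogy between MMD and moment matching is noted by both \citet{Briol2019} and \citet{Oates2022}. Our contribution is to put both estimators, including the one defined by a U-statistic, exactly into the form which this argument requires, and to carry it out from first principles. No result of the works above is used in the proof. The paper is organised as follows:
\begin{enumerate}
\item In Section \ref{sec:setting}, we define the estimators and the information metric.
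\item In Section \ref{sec:results}, we state the central limit theorems, check that they contain those of \citet{Briol2019}, and explain which parts of the earlier proof disappear. We also comment on the generalisation bounds of that paper.
\end{enumerate}

\section{The Maximum Mean Discrepancy and its Geometry}\label{sec:setting}

\subsection{Minimum MMD Estimators}

Let $k$ be a bounded positive definite kernel on $\mathcal{X}$, with reproducing kernel Hilbert space $\HH$ and feature map $\varphi(x)=k(\cdot,x)$. Thus $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$ and
\[
\MMD(\PP\|\QQ)=\Big\|\int\varphi\,\dd\PP-\int\varphi\,\dd\QQ\Big\|.
\]
Write $\QQ^m$ for the empirical measure of the data. The first estimator, $\hat\theta_m$, minimises $\MMD^2(\PP_\theta\|\QQ^m)$ over $\Theta$.

For the second, draw $u_1,\dots,u_n$ IID from $\UU$, independently of the data, with $n\geq2$. Let $\PP^n_\theta$ be the empirical measure of the points $x_i=G_\theta(u_i)$. Then $\hat\theta_{n,m}$ minimises
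\[
\MMD^2_{U,U}(\PP^n_\theta\|\QQ^m)
=\frac{\sum_{i\neq i'}k(x_i,x_{i'})}{n(n-1)}
-\frac{2\sum_{i,j}k(x_i,y_j)}{nm}
+\frac{\sum_{j\neq j'}k(y_j,y_{j'})}{m(m-1)}.
\]
Both estimators are understood to be measurable choices of minimiser.

\subsection{The Information Metric}

Fix $\theta^*\in\Theta$. The information metric at $\theta^*$ is the $p\times p$ matrix
\[
g=\iint\nabla_\theta G_{\theta^*}(u)^\top\,\nabla_1\nabla_2k\big(G_{\theta^*}(u),G_{\theta^*}(v)\big)\,\nabla_\theta G_{\theta^*}(v)\,\UU(\dd u)\UU(\dd v),
\]
where $\nabla_\theta G_\theta$ is the $d\times p$ Jacobian and $\nabla_1\nabla_2k=(\partial_{x_i}\partial_{y_j}k)_{i,j}$. We work under the following conditions.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(a)] The kernel has the form $k(x,y)=\psi(x-y)$, and its partial derivatives up to order two exist and are bounded.
\item[(b)] On some open ball $B\subset\Theta$ centred at $\theta^*$, the map $\theta\mapsto G_\theta(u)$ is continuously differentiable for almost every $u$, and $\int\sup_{\theta\in B}\|\nabla_\theta G_\theta(u)\|\,\UU(\dd u)<\infty$.
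\item[(c)] The matrix $g$ is positive definite.
\end{enumerate}
\end{assumption}

Smoothness of the kernel enters only through the next fact, which is standard \citep[cf.][Lemma 4.34]{Steinwart2008}. We include a proof for completeness.

\begin{lemma}[Smoothness of the Feature Map]\label{lem}
Under Assumption \ref{ass}(a), the map $\varphi:\mathcal{X}\to\HH$ is continuously differentiable, with bounded derivative.
\end{lemma}

\section{Asymptotic Behaviour of the Estimators}\label{sec:results}

\subsection{Asymptotic Normality}

The limiting covariance is $C=g^{-1}\Sigma g^{-1}$, where
\[
\Sigma=\operatorname{Cov}_{y\sim\PP_{\theta^*}}[w(y)],
\qquad
w(y)=\int\nabla_\theta G_{\theta^*}(u)^\top\,\nabla_1k\big(G_{\theta^*}(u),y\big)\,\UU(\dd u).
\]
This is the Godambe matrix of \citet{Briol2019}, whose vector $\overline{M}$ is the mean of $w(y)$.

\begin{theorem}[Central Limit Theorems]\label{thm}
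Let $\QQ=\PP_{\theta^*}$ and let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] If $\hat\theta_m\to\theta^*$ in probability as $m\to\infty$, then
\[
\sqrt{m}\,(\hat\theta_m-\theta^*)\xrightarrow{d}\mathcal{N}(0,C).
\]
\item[(ii)] If $\hat\theta_{n,m}\to\theta^*$ in probability along a sequence with $n,m\to\infty$, then along that sequence
\[
\Big(\frac1n+\frac1m\Big)^{-1/2}(\hat\theta_{n,m}-\theta^*)\xrightarrow{d}\mathcal{N}(0,C).
\]
In particular, if $n/(n+m)\to\lambda\in(0,1)$, then
\[
\sqrt{n+m}\,(\hat\theta_{n,m}-\theta^*)\xrightarrow{d}\mathcal{N}\Big(0,\frac{C}{\lambda(1-\lambda)}\Big).
\]
\end{enumerate}
\end{theorem}

The proofs are in Appendix \ref{app}. Theorem \ref{thm} contains all of Theorem 2 of \citet{Briol2019}. That theorem also takes consistency as a hypothesis, in the almost sure sense. Its conditions 4 and 2 are our (a) and (c). Its conditions 1 and 3 ask for three derivatives of the generator with integrable envelopes, and so imply (b). Its condition 5, on third derivatives of the kernel, is not needed. Its condition 6, on $n/(n+m)$, only fixes the normalisation in the last display.

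The simplification has two sources. First, the Hessian of a least squares loss is a Gram matrix plus a second derivative paired with the residual. In the M-closed setting the residual tends to zero, and expanding the embedding avoids forming the second term at all. Second, the gradient at $\theta^*$ is an inner product of two sample means in $\HH$. One converges and the other is of order $(1/n+1/m)^{1/2}$, so the Cauchy--Schwarz inequality does the work of the H\'ajek projections.

The second point also explains why a first moment is enough in (b). For example, take the Gaussian kernel, $\theta^*=0$ and $G_\theta(z,v)=z+\theta v$. Here $z$ is standard normal, and $v>0$ is independent of $z$ with finite mean and infinite variance. Conditions 1--5 of \citet{Briol2019} hold. Yet the one-sample U-statistic in their proof has kernel $\psi'(z-z')(v-v')$, which is not square integrable, so the projection theorem invoked there does not apply. The present proof covers such models without change.

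\subsection{Relation to the Generalisation Bounds}

Theorem 1 of \citet{Briol2019} gives bounds on the excess error
\[
\mathcal{E}(\hat\theta)=\MMD(\PP_{\hat\theta}\|\QQ)-\inf_{\theta\in\Theta}\MMD(\PP_\theta\|\QQ),
\]
from which consistency is deduced there. Our proof does not use these bounds, but one caution is needed when they are used to check consistency.

The bound for $\hat\theta_m$ already has a very short proof. The triangle inequality gives $\mathcal{E}(\hat\theta_m)\leq2\MMD(\QQ^m\|\QQ)$, and McDiarmid's inequality controls the right-hand side; see \citet[Remark 3.1]{Cherief2022} for better constants. The bound for $\hat\theta_{n,m}$ is of order $n^{-1/2}+m^{-1/2}$, and assumes only that the kernel and certain subsets of $\Theta$ are bounded. Its proof applies a concentration inequality for fixed $\theta$ to a supremum over $\theta$, and the bound can fail without a further restriction on the model.

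\begin{proposition}[Overfitting the Simulations]\label{prop}
For the Gaussian kernel on $\RR$, there are a bounded open set $\Theta\subset\RR$, a generator smooth in $\theta$ and a distribution $\QQ$ with the following property. The minimiser $\hat\theta_{n,m}$ exists almost surely and, however it is chosen, $\mathcal{E}(\hat\theta_{n,m})$ converges in probability to a positive constant as $n,m\to\infty$.
\end{proposition}

\section{Conclusion}

Both minimum MMD estimators are least squares estimators in $\HH$, and their central limit theorems follow together from the normal equations. Translation invariance is what turns the U-statistic loss into an exact square. Correct specification is what makes one derivative enough. For a misspecified model the residual does not vanish, and the curvature of the embedded model in general enters the limiting covariance.

\appendix

\section{Proofs of Main Results}\label{app}

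We identify linear maps $\RR^p\to\HH$ with elements of the Hilbert space $\HH^p$, and write $\top$ for the adjoint. These spaces are separable because $\varphi$ is continuous.

If $\bar Z_n$ is the mean of $n$ IID copies of a random element $Z$ of a separable Hilbert space, then expanding the square gives
\begin{equation}\label{eq:var}
\EE\|\bar Z_n-\EE Z\|^2\leq\frac1n\,\EE\|Z\|^2.
\end{equation}
The weak law of large numbers follows whenever $\EE\|Z\|<\infty$, since truncation at any level $T$ gives $\EE\|\bar Z_n-\EE Z\|\leq Tn^{-1/2}+2\,\EE\big[\|Z\|\mathbf{1}_{\|Z\|>T}\big]$.

\subsection{Proof of Lemma \ref{lem}}

\begin{proof}
The map $\varphi$ is continuous, since $\|\varphi(x)-\varphi(y)\|^2=2\psi(0)-2\psi(x-y)$. Fix a coordinate vector $e$, and put $f(t)=\psi(te)$ and $\Delta_t(x)=(\varphi(x+te)-\varphi(x))/t$. For small $0<|r|\leq|t|$, the mean value theorem gives a point $\rho$ between $0$ and $r$ with
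\[
\langle\Delta_r(x),\Delta_t(x)\rangle
=\frac{f(r-t)-f(r)-f(-t)+f(0)}{rt}
=\frac{f'(\rho-t)-f'(\rho)}{t}.
\]
This does not depend on $x$. It tends to $-f''(0)$ as $t\to0$, because $f'$ is differentiable at $0$ and $|\rho|\leq|t|$. Hence $\|\Delta_r(x)-\Delta_t(x)\|^2\to0$ as $r,t\to0$, locally uniformly in $x$. So the partial derivative $\lim_{t\to0}\Delta_t$ exists, is continuous, and has constant squared norm $-f''(0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
Let $\UU^n$ be the empirical measure of $u_1,\dots,u_n$. We prove both parts at once by treating (i) as the case $n=\infty$, with $\UU^\infty=\UU$ and $1/\infty=0$. Write $\hat\theta$ for the estimator, and set
\[
J_n(\theta)=\int\varphi(G_\theta(u))\,\UU^n(\dd u),\qquad
q=\frac1m\sum_{j=1}^m\varphi(y_j),\qquad
s^2=\frac1n+\frac1m .
\]
Note that $\|\varphi(x)\|^2=\psi(0)$ for every $x$.

By Lemma \ref{lem} and (b), the derivative $A_\theta(u)=\nabla_\theta[\varphi(G_\theta(u))]$ is continuous in $\theta\in B$ and has an integrable envelope. By dominated convergence, $J_n$ is continuously differentiable on $B$, with derivative $D_n(\theta)=\int A_\theta\,\dd\UU^n$. Put $D=\int A_{\theta^*}\,\dd\UU$. Differentiating $\langle\varphi(x),\varphi(y)\rangle=k(x,y)$ and integrating gives
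\begin{equation}\label{eq:id}
D^\top\varphi(y)=w(y),\qquad D^\top D=g.
\end{equation}

\medskip\noindent\emph{Step 1: the normal equations.}
For finite $n$ we have $\sum_{i\neq i'}k(x_i,x_{i'})=n^2\|J_n(\theta)\|^2-n\psi(0)$. Completing the square,
\[
\MMD^2_{U,U}(\PP^n_\theta\|\QQ^m)
=\frac{n}{n-1}\Big\|J_n(\theta)-\Big(1-\frac1n\Big)q\Big\|^2+\text{terms free of }\theta.
\]
So $\hat\theta$ minimises $\|J_n(\theta)-(1-1/n)q\|^2$. For $n=\infty$ this holds by definition.

We work on the event $\hat\theta\in B$, whose probability tends to one. Let
\[
\hat D=D_n(\hat\theta),\qquad
\bar D=\int_0^1D_n\big(\theta^*+t(\hat\theta-\theta^*)\big)\,\dd t,\qquad
\xi=q-J_n(\theta^*).
\]
The first-order condition is $\hat D^\top\big(J_n(\hat\theta)-(1-1/n)q\big)=0$. Substituting $J_n(\hat\theta)=J_n(\theta^*)+\bar D(\hat\theta-\theta^*)$ gives the exact equation
\begin{equation}\label{eq:normal}
\hat D^\top\bar D\,(\hat\theta-\theta^*)=\hat D^\top(\xi-q/n).
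\end{equation}

\medskip\noindent\emph{Step 2: $\hat D$ and $\bar D$ tend to $D$ in probability.}
We use the usual oscillation bound, as in \citet[Lemma 4.3]{Newey1994}. For small $\delta>0$, let $\omega_\delta(u)=\sup_{\|\theta-\theta^*\|\leq\delta}\|A_\theta(u)-A_{\theta^*}(u)\|$, which is measurable by continuity in $\theta$. If $\|\hat\theta-\theta^*\|\leq\delta$, which has probability tending to one, then
\[
\max\big(\|\hat D-D\|,\|\bar D-D\|\big)\leq\int\omega_\delta\,\dd\UU^n+\|D_n(\theta^*)-D\|.
\]
By the law of large numbers, the right-hand side tends in probability to $\int\omega_\delta\,\dd\UU$; for $n=\infty$ it equals this integral. The integral tends to zero with $\delta$ by dominated convergence, which proves the claim.

\medskip\noindent\emph{Step 3: the limit.}
Since $\QQ=\PP_{\theta^*}$, the independent averages $q$ and $J_n(\theta^*)$ have the same mean. So \eqref{eq:var} gives $\EE\|\xi\|^2\leq\psi(0)s^2$. Also $\|q/n\|\leq\psi(0)^{1/2}s^2$. By Step 2 and \eqref{eq:id}, equation \eqref{eq:normal} therefore reads
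\begin{equation}\label{eq:lin}
\big(g+o_P(1)\big)\,\frac{\hat\theta-\theta^*}{s}=\frac{D^\top\xi}{s}+o_P(1).
\end{equation}
The function $w=D^\top\varphi$ is bounded, and has mean $\overline M$ and covariance $\Sigma$ under $\QQ$. We have
\[
\frac{D^\top\xi}{s}
=\frac{1}{s\sqrt m}\cdot\sum_{j=1}^m\frac{w(y_j)-\overline M}{\sqrt m}
\;-\;\frac{1}{s\sqrt n}\cdot\sum_{i=1}^n\frac{w(G_{\theta^*}(u_i))-\overline M}{\sqrt n},
\]
where the second term is absent if $n=\infty$. The two sums are independent, and each tends in distribution to $\mathcal{N}(0,\Sigma)$ by the central limit theorem in $\RR^p$. The squares of their coefficients add up to one. Hence $D^\top\xi/s\xrightarrow{d}\mathcal{N}(0,\Sigma)$ along every subsequence on which the coefficients converge, and so along the whole sequence.

As $g$ is invertible, \eqref{eq:lin} and Slutsky's lemma give $(\hat\theta-\theta^*)/s\xrightarrow{d}\mathcal{N}(0,g^{-1}\Sigma g^{-1})$. Finally, if $n/(n+m)\to\lambda$, then $(n+m)s^2=(n+m)^2/(nm)\to1/(\lambda(1-\lambda))$.
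\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
Let $\QQ=\delta_0$, and let $\Theta$ be the union of the intervals $I_\ell=(\frac1{\ell+1},\frac1\ell)$, $\ell\geq1$. Let $u=(u^{(\ell)})_{\ell\geq1}$ have independent Bernoulli coordinates, with mean $1/4$ for $\ell=1$ and $1/2$ otherwise. Set $G_\theta(u)=u^{(\ell)}$ for $\theta\in I_\ell$, and $c=\|\varphi(1)-\varphi(0)\|>0$. Then $\MMD(\PP_\theta\|\QQ)$ equals $c/4$ on $I_1$ and $c/2$ elsewhere. For $\theta\in I_\ell$ and $S_\ell=\sum_{i=1}^n u_i^{(\ell)}$,
\[
\MMD^2_{U,U}(\PP^n_\theta\|\QQ^m)
=\frac{\sum_{i\neq i'}\langle\varphi(x_i)-\varphi(0),\varphi(x_{i'})-\varphi(0)\rangle}{n(n-1)}
=c^2\,\frac{S_\ell(S_\ell-1)}{n(n-1)}.
\]
Almost surely some $S_\ell$ vanishes, so the minimum is zero and is attained. It is attained on $I_1$ only if $S_1\leq1$, an event whose probability tends to zero. Thus $\mathcal{E}(\hat\theta_{n,m})=c/4$ with probability tending to one.
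\end{proof}

\end{document}
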